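# Equivariant Layer Functions and Edge Reconstruction for Graphs of Large Constant Average Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear layers of a neural network that is equivariant to the automorphism group of a graph $G$ are spanned by the homomorphism matrices of bilabelled graphs. Whether bilabelled graphs with fewer edges than $G$ suffice is a labelled form of Harary's edge reconstruction problem. We answer both questions when the average degree of $G$ exceeds a constant. In particular, there is an absolute constant $C$ such that every graph with $n$ vertices and at least $Cn$ edges is determined by its edge-deleted subgraphs. This removes the logarithm from the bound $n\log_2 n$ of Müller (1977), and reduces the edge reconstruction conjecture to graphs of bounded average degree. The proof compares a lower bound from linear algebra with an upper bound from the length of subgroup chains in symmetric groups.

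## 1 Introduction

A neural network that learns from signals on a fixed graph $G$ should respect the automorphism group $\operatorname{Aut}(G)$. Building on Chassaniol (2019) and Mančinska & Roberson (2020), Pearce-Crump & Knottenbelt (2024) showed that the equivariant linear layers between tensor powers are spanned by matrices that count homomorphisms from bilabelled graphs to $G$. This spanning set is highly redundant. They asked which bilabelled graphs can be discarded, and whether the linear dependencies can be found in advance.

Restricting the shape of the patterns is of limited use. Homomorphism counts from graphs of bounded degree (Roberson, 2022) or bounded genus (Neuen & Seppelt, 2026) do not even determine a graph. We therefore consider their size. If $G$ has $m$ edges, then patterns with at most $m$ edges suffice, because the embeddings of labelled copies of $G$ into $G$ list the orbits of $\operatorname{Aut}(G)$. Saving a single edge means recovering the symmetries of $G$ from its proper subgraphs.

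The unlabelled form of this problem is the **edge reconstruction conjecture** of Harary (1964): every graph with at least four edges is determined by its edge-deleted subgraphs. Lovász (1972) proved it for $m>\frac12\binom n2$, and Müller (1977) for $m>n\log_2 n$. Godsil et al. (1987) extended these bounds to the deletion of several edges. To our knowledge, the order $n\log n$ has not been improved in the literature for general graphs.

More is known under structural assumptions. Caunter and Nash-Williams treated graphs whose average degree is large compared with the logarithm of the maximum degree (see Bondy, 1991), and Pyber (1990) treated all large Hamiltonian graphs. These proofs, like that of Krasikov et al. (2002), count the embeddings of a spanning tree.

Our last step is such a count. The obstacle is that a sparse graph can have many small, mutually different pieces attached to its vertices of high degree. Permuting these pieces produces far too many embeddings. We show that this cannot happen in a counterexample. Many different pieces would force many different arrangements of the high-degree vertices, whereas a theorem of Babai (1986) on subgroup chains shows that there are few.

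We prove the following results, in which $C$ is an absolute constant.

1. Every graph with $n$ vertices and at least $Cn$ edges is edge-reconstructible.
2. More generally, for $1\le p\le n$, a graph with at least $Cn\log(2p)$ edges is determined by its subgraphs with $p$ edges deleted.
3. For fixed tensor orders and sufficiently large constant average degree, the $\operatorname{Aut}(G)$-equivariant layers are spanned by bilabelled graphs with fewer edges than $G$.

*Notation:* Logarithms are to base $2$, and the constants in $O(\cdot)$ are absolute. If a permutation group $A$ preserves a set $U$, then $A^U$ is the group that it induces on $U$.

## 2 Graph Theory Background

Graphs are finite and simple. Unless stated otherwise they have vertex set $V=\{1,\dots,n\}$, and we identify them with their edge sets. For $K\subseteq V$, let $e(K)$ be the number of edges with at least one end in $K$. Let $\partial K$ be the set of vertices outside $K$ that have a neighbour in $K$.

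**Definition 2.1.** The **$p$-edge deck** of a graph with $m$ edges is the multiset of isomorphism classes of the $\binom mp$ graphs obtained by deleting $p$ edges. A graph is **$p$-edge-reconstructible** if this deck determines it up to isomorphism. For $p=1$ we say **edge-reconstructible**.

**Definition 2.2 (Twins).** Disjoint connected vertex sets $K,K'$ are **twins** if $\partial K=\partial K'$ and some bijection $K\to K'$, extended by the identity on $\partial K$, maps the edges meeting $K$ onto the edges meeting $K'$. A set is also its own twin.

Exchanging two twins by such a bijection is an automorphism of the graph.

**Definition 2.3 (Pieces).** For $i\ge1$, an **$i$-piece** of a graph $X$ is a component $K$ of $X-\{v:\deg v\ge2^i\}$ with $e(K)\le2^{i/4}$. The **diversity** of $X$ at level $i$ is
$$g_i(X)=\sum_\tau\log(|\tau|+1),$$
where $\tau$ runs over the twin classes of $i$-pieces.

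**Definition 2.4 (Elimination Tree).** Order the vertices of $X$ by non-decreasing degree, breaking ties in a fixed way. Append a symbol $\infty$, and set $\deg\infty=n$. For $w\in V$, let $K_w$ be the component containing $w$ of the subgraph induced by $w$ and all earlier vertices. The **parent** $w^+$ is the first vertex of $\partial K_w$, or $\infty$ if $\partial K_w$ is empty.

**Remark 2.5.** The following standard facts are immediate from the definition.

- The sets $K_w$ with $w^+=v$ are the components of $K_v-v$ if $v\in V$, and the components of $X$ if $v=\infty$. Hence $v$ has at most $\deg v$ children.
- Any two sets $K_w,K_{w'}$ are nested or disjoint.
- If $K_w\subsetneq K_{w'}$, then $K_{w^+}\subseteq K_{w'}$.

We use one result from group theory.

**Theorem 2.6 (Babai, 1986).** A chain of subgroups of the symmetric group $S_u$ has at most $2u$ strict inclusions.

## 3 Equivariant Layer Functions and Dependencies

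**Definition 3.1.** A **$(k,l)$-bilabelled graph** $\mathbf F$ is a graph $F$, on any vertex set, together with an input $k$-tuple and an output $l$-tuple of vertices. The $(I,J)$-entry of its **$G$-homomorphism matrix** counts the homomorphisms $F\to G$ that send the output tuple to $I$ and the input tuple to $J$.

Write
$$\mathcal L_{k,l}(G)=\operatorname{Hom}_{\operatorname{Aut}(G)}\big((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l}\big)$$
for the space of equivariant linear layer functions. Its elements are the $\operatorname{Aut}(G)$-invariant functions on $V^{k+l}$, and it contains every $G$-homomorphism matrix.

A failure of spanning and a failure of reconstruction lead to the same object. For a real function $\mu$ on the $m$-edge graphs on $V$, put
$$\hat\mu(F)=\sum_{X\supseteq F}\mu(X).$$

**Definition 3.2 (Dependency).** Let $Q\subseteq V$. An **$(m,Q)$-dependency** is a non-zero function $\mu$ on the $m$-edge graphs such that

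- $\mu$ is invariant under every permutation of $V$ that fixes $Q$ pointwise, and
- $\hat\mu(F)=0$ whenever $F$ has fewer than $m$ edges.

For an integer $t\ge1$, it is **$t$-narrow** if $|Q|\le t$ and, for all $X,Y\in\operatorname{supp}\mu$, some relabelling of $Y$ differs from $X$ in at most $t$ vertex pairs.

The support of a $t$-narrow dependency meets at most $n^{2t}$ isomorphism classes.

**Proposition 3.3.** Let $G$ have $m$ edges, and let $1\le p\le m$.

(a) If $G$ is not $p$-edge-reconstructible, then there is a $4p$-narrow $(m',\varnothing)$-dependency with $m'>m-p$.

(b) If the $G$-homomorphism matrices of bilabelled graphs with at most $m-p$ edges do not span $\mathcal L_{k,l}(G)$, then there is a $(2p+k+l)$-narrow $(m',Q)$-dependency with $m'>m-p$.

*Proof.* Given in Appendix A.1. ∎

The next lemma is the inclusion–exclusion argument of Lovász, Müller and Nash-Williams (1978).

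**Lemma 3.4.** Let $\mu$ be an $(m,Q)$-dependency, let $X\in\operatorname{supp}\mu$, and let $F\subseteq X$. Then at least $2^{m-|F|}$ graphs in $\operatorname{supp}\mu$ contain $F$.

*Proof.* For each $D\subseteq X\setminus F$,
$$\sum_{X':\,X\setminus X'=D}\mu(X')=\sum_{D'\subseteq D}(-1)^{|D'|}\hat\mu\big((X\setminus D)\cup D'\big)=(-1)^{|D|}\mu(X)\ne0.$$
So some $X'$ in the support has $X\setminus X'=D$, and this graph contains $F$. ∎

**Example 3.5.** Take $h$ vertices, and $2^h$ further vertices indexed by the subsets $A$ of these $h$. For a permutation $\pi$ of the subsets, let $X_\pi$ join the vertex $A$ to the elements of $\pi(A)$. Put $\mu(X_\pi)=\operatorname{sgn}\pi$.

Each $X_\pi$ has $m=h2^{h-1}$ edges. In a proper subgraph $F$ of $X_\pi$, two of the $2^h$ vertices have the same neighbourhood, and exchanging them shows that $\hat\mu(F)=0$. Thus $\mu$ is an $(m,V)$-dependency with $m$ of order $n\log n$. The vanishing condition alone therefore cannot improve the order of Müller's bound.

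## 4 A Linear Bound using Twins and Subgroup Chains

### 4.1 A Tree with Few Embeddings

**Definition 4.1.** Let $X$ have $m\ge n$ edges. For $w\in V$, let $M(w)$ be the number of children $w'$ of $w^+$ for which $K_{w'}$ is a twin of $K_w$. Put
$$r(w)=\frac{\deg w^+}{M(w)},\qquad B(X)=\frac1m\sum_{w\in V}r(w)^{1/8}.$$

Informally, $r(w)$ measures the choice involved in placing $K_w$ next to its parent, once twins are identified.

**Proposition 4.2.** Let $X$ have $m\ge n$ edges, let $B\ge\max\{1,B(X)\}$, and let $\Delta\ge0$. Suppose that $U=\{v\in V:\deg v\ge\Delta\}$ has size $u\ge1$. There is a tree $T$ on $U\cup\{\infty\}$, rooted at $\infty$, with the following properties.

(a) Every edge of $T$ not incident with $\infty$ joins the ends of a path of $X$ that has no inner vertex in $U$.

(b) Let $s\ge1$. For $x\in U\cup\{\infty\}$, let $c(x)$ be a non-negative integer that is at most $s\deg x$ and at most the number of children of $x$ in $T$. If $y_x\ge0$ and $\sum_xy_x\le3m$, then
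$$\prod_xy_x^{c(x)}\le|\operatorname{Aut}(X)^U|\left(\frac{2sBm}{u}\right)^{10u}.$$

*Proof.* Given in Appendix A.2. ∎

### 4.2 Counting Profiles

In this subsection and the next, $\mu$ is a $t$-narrow $(m,Q)$-dependency with $m\ge n$, and
$$B=\max\Big\{1,\ \max_{X\in\operatorname{supp}\mu}B(X)\Big\}.$$
Fix an integer $i$ with $2^i\ge2^{12}t$, and set $\Delta=2^{i-2}$ and $s=2^{i/4}$.

**Definition 4.3.** The **hubs** of a graph $X$ are its vertices of degree at least $\Delta$. They form the set $S(X)$. A component $K$ of $X-S(X)$ is **small** if $e(K)\le s$ and $K\cap Q=\varnothing$. Let $W(X)$ be the union of the small components. The **core** $R(X)$ is the set of edges that do not meet $W(X)$.

Choose a graph in $\operatorname{supp}\mu$ with as many hubs as possible and, subject to that, as many core edges as possible. Call its three sets $S,W,R$, and put $u=|S|$. Let $\mathcal X$ be the set of graphs in $\operatorname{supp}\mu$ that have these same three sets.

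**Definition 4.4 (Profile).** Two small components of graphs in $\mathcal X$ have the same **type** if a bijection between them, extended by the identity on $S$, matches the edges that meet them. The **profile** of a graph in $\mathcal X$ records its number of small components of each type that has at least one edge.

Two graphs in $\mathcal X$ with the same profile differ by a permutation of $W$.

Fix an order of the types. Choose the **leading graph** $X\in\mathcal X$ to have as many isolated vertices in $W$ as possible and, subject to that, the lexicographically least profile.

Call a family $\mathcal A$ of small components of $X$ **removable** if each member meets an edge, and every hub still has degree at least $\Delta$ after all edges meeting members of $\mathcal A$ are deleted. Let $F_{\mathcal A}$ be the graph that remains, and let $a_\tau$ be the number of members of type $\tau$.

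**Lemma 4.5 (Many Profiles).** If $\mathcal A$ is removable, then all graphs in $\operatorname{supp}\mu$ that contain $F_{\mathcal A}$ lie in $\mathcal X$. They have at least $\prod_\tau(a_\tau+1)$ different profiles.

*Proof.* Given in Appendix A.3. ∎

If $u\ge1$, apply Proposition 4.2 to $X$ with $U=S$, and fix one path for each edge in part (a). A **connector** is a small component that contains an inner vertex of one of these paths. There are at most $u$ connectors.

**Lemma 4.6 (Few Profiles).** If $\mathcal A$ is removable and contains no connector, then the graphs in $\operatorname{supp}\mu$ that contain $F_{\mathcal A}$ have at most
$$n^{6t}\,(\Delta^2s)^u\left(\frac{2sBm}{u}\right)^{10u}$$
different profiles. For $u=0$, the bound is $n^{6t}$.

*Proof.* Given in Appendix A.4. ∎

### 4.3 The Diversity of a Dependency

Fix any $G_0\in\operatorname{supp}\mu$, and for $i\ge1$ put
$$\sigma_i=\big|\{v\in V:\deg_{G_0}v\ge2^{i-3}\}\big|+\frac m{4^i}.$$
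Summing a geometric series for each vertex gives
$$\sum_{i\ge1}2^i\sigma_i=O(m).\tag{1}$$

Comparing the two lemmas bounds the diversity in terms of $B$.

**Proposition 4.7.** If $2^i\ge2^{12}t$, then every $Y\in\operatorname{supp}\mu$ satisfies
$$g_i(Y)=O\big(\sigma_i(i+\log B)+t\log n\big).$$

*Proof.* Given in Appendix A.5. ∎

Conversely, the diversity bounds $B$. Since $B$ enters Proposition 4.7 only through its logarithm, the two estimates together give the following.

**Proposition 4.8.** $B=O(t)$.

*Proof.* Given in Appendix A.6. ∎

### 4.4 Edge Reconstruction and a Smaller Spanning Set

We can now prove the main theorem.

**Theorem 4.9.** Every $t$-narrow $(m,Q)$-dependency on $n$ vertices satisfies
$$m=O\big((n+t)\log(2t)\big).$$

*Proof.* Assume that $m\ge n$, and take any $X\in\operatorname{supp}\mu$. Apply Proposition 4.2 with $\Delta=0$, so that $U=V$. Then $F=T-\infty$ is a spanning forest of $X$. By Lemma 3.4, at least $2^{m-n}$ graphs in the support contain $F$.

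For $Y\in\operatorname{supp}\mu$, the number of relabellings of $Y$ that contain $F$ is
$$\frac{|\{\pi\in S_n:\pi F\subseteq Y\}|}{|\operatorname{Aut}(Y)|}.$$

To bound the numerator, assume that it is non-zero, put $\pi(\infty)=\infty$, and choose the images of the vertices outwards from the root of $T$. A child of $x$ has at most $\deg_Y\pi(x)$ possible images. At each step, take the image that leaves the most completions. This shows that, for some $\pi$, the numerator is at most
$$\prod_x\big(\deg_Y\pi(x)\big)^{c(x)},$$
where $c(x)$ is the number of children of $x$ in $T$. These degrees sum to $2m+n\le3m$. By Proposition 4.2(b) with $s=1$, the product is at most $|\operatorname{Aut}(X)|(2Bm/n)^{10n}$.

To bound the denominator, relabel $Y$ so that it differs from $X$ in at most $t$ pairs. The automorphisms of $X$ that fix the ends of these pairs are automorphisms of $Y$. Hence $|\operatorname{Aut}(Y)|\ge|\operatorname{Aut}(X)|/n^{2t}$.

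Summing over at most $n^{2t}$ isomorphism classes, we obtain
$$m-n\le4t\log n+10n\log\frac{2Bm}{n}.$$
We have $B=O(t)$ by Proposition 4.8. Also $10n\log(m/n)\le m/2+O(n)$ and $t\log n\le t\log t+n$. The theorem follows. ∎

Together with Proposition 3.3, this gives both of our applications.

**Corollary 4.10 (Edge Reconstruction).** There is an absolute constant $C$ such that every graph with $n$ vertices and at least $Cn$ edges is edge-reconstructible. More generally, for $1\le p\le n$, every graph with at least $Cn\log(2p)$ edges is $p$-edge-reconstructible.

**Corollary 4.11 (Layer Functions).** There is an absolute constant $C$ with the following property. Let $1\le p\le n$ and $k+l\le n$, and let $G$ have $n$ vertices and
$$m\ge Cn\log(2p+k+l)$$
edges. Then every weight matrix in $\mathcal L_{k,l}(G)$ is a linear combination of $G$-homomorphism matrices of bilabelled graphs with at most $m-p$ edges.

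**Remark 4.12.** A graph without isolated vertices has at least $n/2$ edges. For such graphs, only a constant factor in the number of edges separates Corollary 4.10 from Harary's conjecture. Example 3.5 shows that Theorem 4.9 has the correct order when $t=n$.

## 5 Limitations

We do not prove the full edge reconstruction conjecture. Our estimates lose constant factors, so they say nothing about graphs of small average degree. The constant $C$ is effective, but we have not optimised it.

Corollary 4.11 identifies redundant bilabelled graphs from $n$, $m$, $k$ and $l$ alone. The spanning set that remains is still large, and the result does not give an efficient way to compute weight matrices.

## 6 Conclusion

We have shown that any counterexample to the edge reconstruction conjecture has bounded average degree. The same theorem shows that, above a constant average degree, equivariant layers of fixed order never require a bilabelled graph with as many edges as $G$. It would be interesting to know whether bilabelled graphs with $O(n)$ edges span these layers for every graph on $n$ vertices.

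## Appendix A: Proofs

### A.1 Proof of Proposition 3.3

For any function $\nu$ on the $m$-edge graphs and $|F|\le j\le m$,
$$\sum_{F'\supseteq F,\ |F'|=j}\hat\nu(F')=\binom{m-|F|}{j-|F|}\hat\nu(F).\tag{2}$$
In each case we construct $\nu\ne0$, invariant under the permutations that fix $Q$ pointwise, with $\hat\nu(F)=0$ for $|F|\le m-p$. We write $\delta_X$ for the indicator function of the graph $X$.

(a) Let $H\not\cong G$ have the same $p$-edge deck as $G$. Put $Q=\varnothing$ and
$$\nu=\sum_{\pi\in S_n}(\delta_{\pi G}-\delta_{\pi H}).$$
If $|F|=m-p$, then the number of $\pi$ with $F\subseteq\pi G$ is $|\operatorname{Aut}(F)|$ times the multiplicity of $F$ in the deck. The same holds for $H$, so $\hat\nu(F)=0$. Equation (2) extends this to smaller $F$.

(b) Choose a non-zero $f\in\mathcal L_{k,l}(G)$ that is orthogonal to all the matrices in question. Take $J\in V^{k+l}$ with $f(J)\ne0$, and let $Q$ be its set of entries. Put
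$$\nu=\sum_{\pi\in S_n}f(\pi J)\,\delta_{\pi^{-1}G}.$$
This function has the required invariance, and $\nu(G)=|\operatorname{Aut}(G)|f(J)\ne0$.

The value $\hat\nu(F)$ is the inner product of $f$ with the matrix that counts injective homomorphisms from $F$, labelled by $J$, to $G$. By Möbius inversion over the partitions of $V$, that matrix is a linear combination of homomorphism matrices of loopless quotients of $F$. These quotients have at most $|F|$ edges. So $\hat\nu(F)=0$ for $|F|\le m-p$.

In both cases, let $m'$ be the least size of a graph on which $\hat\nu$ is non-zero. Then $m-p<m'\le m$. By (2), the restriction of $\hat\nu$ to the $m'$-edge graphs is an $(m',Q)$-dependency.

Each graph in its support arises by deleting fewer than $p$ edges from a copy of $G$ or, in case (a), of $H$. Since $G$ and $H$ share a member of their decks, a relabelling of $H$ differs from $G$ in at most $2p$ pairs. This gives the stated narrowness. ∎

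### A.2 Proof of Proposition 4.2

By the multinomial theorem, non-negative reals $y_x$ and non-negative integers $c_x$ with $\sum_xc_x=N$ satisfy
$$\prod_x\frac{y_x^{c_x}}{c_x!}\le\frac{(\sum_xy_x)^N}{N!}.\tag{3}$$

The set $U$ is a final segment of $V$ in our order. So $K_w$ meets $U$ if and only if $w\in U$. Let $d(x)$ be the number of $w\in U$ with $w^+=x$.

**Step 1: twins give automorphisms.** Partition $U$ into classes, putting $w$ and $w'$ together when $w^+=w'^+$ and $K_w,K_{w'}$ are twins. Twins have the same degrees, so the class of $w$ has size $M(w)$. List the classes as $\tau_1,\tau_2,\dots$ in non-increasing order of $|K_w|$. Let $A_j$ be the group of automorphisms of $X$ that preserve $K_w$ for every $w$ in the first $j$ classes.

Every permutation of the sets $K_w$, $w\in\tau_j$, is realised by an automorphism that fixes all other vertices. By Remark 2.5, a set from an earlier class either contains all of these sets or is disjoint from all of them. So these automorphisms lie in $A_{j-1}$. They permute the non-empty sets $K_w\cap U$ in all possible ways, while $A_j$ preserves each of them. Hence $[A_{j-1}^U:A_j^U]\ge|\tau_j|!$, and
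$$\prod_\tau|\tau|!\le|\operatorname{Aut}(X)^U|.$$

Apply (3) to the classes with a given parent, with $y_\tau=c_\tau=|\tau|$. Multiplying over all parents and using the inequality of arithmetic and geometric means, we get
$$\prod_xd(x)!\le\prod_\tau|\tau|!\prod_{w\in U}\frac{d(w^+)}{M(w)}\le|\operatorname{Aut}(X)^U|\prod_{w\in U}r(w)\le|\operatorname{Aut}(X)^U|\left(\frac{Bm}{u}\right)^{8u}.\tag{4}$$

**Step 2: the tree.** For $w\in U$, define $z(w)\in K_w\cap U$ as follows. If $w^+=\infty$, put $z(w)=w$. Otherwise take a path from $w^+$ to $w$ inside $K_w\cup\{w^+\}$, and let $z(w)$ be its first vertex in $U$ after $w^+$.

Let $T$ have the $u$ edges $\{w^+,z(w)\}$. By induction along the order, $T$ connects $K_v\cap U$ for every $v\in U$. So $T$ is connected, and hence is a tree. Property (a) holds by construction.

**Step 3: the estimate.** Let $d'(x)=|z^{-1}(x)|$. The degree of $x$ in $T$ is $d(x)+d'(x)$, so the two bounds on $c(x)$ give
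$$c(x)!\le d(x)!\,\big(s(1+\deg x)\big)^{d'(x)}.$$
Since $\deg z(w)\le\deg w$, we have
$$\prod_x\big(s(1+\deg x)\big)^{d'(x)}\le\prod_{w\in U}s(1+\deg w)\le\left(\frac{3sm}{u}\right)^u.$$
Finally, $\sum_xc(x)\le u\le m$. So (3) gives
$$\prod_xy_x^{c(x)}\le\frac{(3m)^u}{u!}\prod_xc(x)!\le\left(\frac{9m}{u}\right)^u\prod_xc(x)!.$$
Combining these three inequalities with (4) proves (b). ∎

### A.3 Proof of Lemma 4.5

Write $F=F_{\mathcal A}$, and let $X'\in\operatorname{supp}\mu$ contain $F$. Removability gives $S\subseteq S(X')$, and maximality gives equality. Each non-small component of $X-S$ keeps all its edges in $F$, so it lies in a non-small component of $X'-S$. Thus $W(X')\subseteq W$ and $R\subseteq R(X')$. Maximality gives $R(X')=R$.

A vertex of $W$ in a non-small component of $X'-S$ would be incident with an edge of $R(X')=R$, which is impossible. So $W(X')=W$ and $X'\in\mathcal X$.

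For the count we use the standard leading monomial method. For each type $\tau$ with at least one edge, fix a representative component $K_\tau$. Let $f_\tau(X')$ count the maps $K_\tau\to W$ that, extended by the identity on $S$, send every edge meeting $K_\tau$ to an edge of $X'$. This number depends only on the profile of $X'$.

For a vector $b=(b_\tau)$ of non-negative integers, put $f^b=\prod_\tau f_\tau^{b_\tau}$. Let $P_b$ consist of $b_\tau$ disjoint copies of each $K_\tau$, attached to $S$. Write $\mathsf e(b)$ for its number of edges and $\mathsf v(b)$ for its number of vertices outside $S$. Order the vectors first by $\mathsf e$, then by $\mathsf v$, and then lexicographically. This total order $\prec$ is compatible with addition.

Define $\varphi(f)=\sum_{X'\supseteq F}\mu(X')f(X')$, with the sum taken over the support. Then
$$\varphi(f^b)=\sum_\psi\hat\mu\big(F\cup\psi(P_b)\big),\tag{5}$$
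where $\psi$ fixes $S$, sends the other vertices of $P_b$ into $W$, and creates no loop. We claim that
$$\varphi(f^b)=0\ \text{ for }b\prec a,\qquad\varphi(f^a)\ne0.\tag{6}$$

Suppose that $b\preceq a$ and that $\psi$ gives a non-zero term in (5). Put $X'=F\cup\psi(P_b)$. Since $|F|=m-\mathsf e(a)$ and $\hat\mu$ vanishes below $m$ edges, we must have $\mathsf e(b)=\mathsf e(a)$ and $X'\in\operatorname{supp}\mu$. Hence $X'\in\mathcal X$.

Let $W_0$ be the set of vertices of $W$ that are isolated in $F$. It consists of the isolated vertices of $X$ in $W$ and $\mathsf v(a)$ further vertices. The graph $X'$ has no more isolated vertices in $W$ than $X$ has. So the image of $\psi$ contains at least $\mathsf v(a)$ vertices of $W_0$. As $\mathsf v(b)\le\mathsf v(a)$, equality holds, and $\psi$ maps $P_b-S$ injectively into $W_0$.

It follows that $X'$ has as many isolated vertices in $W$ as $X$, and that its profile is the profile of $X$ plus $b-a$. The lexicographic choice of $X$ now forces $b=a$. In that case $X'$ is the image of $X$ under a permutation of $W$. Since $W\cap Q=\varnothing$, we have $\mu(X')=\mu(X)$. At least one such term occurs for $b=a$, which proves (6).

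Suppose now that a non-trivial combination $\sum_b\lambda_bf^b$, over vectors with $b_\tau\le a_\tau$ for all $\tau$, vanishes on all support graphs containing $F$. Let $b^*$ be the $\prec$-largest vector with $\lambda_{b^*}\ne0$. Multiply by $f^{a-b^*}$ and apply $\varphi$. By (6), we obtain $\lambda_{b^*}\varphi(f^a)=0$, a contradiction.

Thus there are $\prod_\tau(a_\tau+1)$ linearly independent functions on the set of profiles that occur. ∎

### A.4 Proof of Lemma 4.6

Divide the support graphs containing $F=F_{\mathcal A}$ into classes under isomorphisms that fix $Q$ pointwise. There are at most $n^{3t}$ classes. Fix one class and a graph $Y$ in it.

Let $\Gamma$ be the group of permutations of $V\setminus W$ that preserve both $R$ and $S$. If $X'$ is in the class and $\gamma:X'\to Y$ is an isomorphism fixing $Q$ pointwise, then $\gamma$ restricts to an element of $\Gamma$, by Lemma 4.5. Let $\Omega\subseteq\Gamma^S$ be the set of all restrictions $\gamma|_S$ obtained in this way. The restriction $\gamma|_S$ determines the profile of $X'$. This settles the case $u=0$, so assume that $u\ge1$.

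**Step 1: automorphisms of $Y$.** Let $A$ be the pointwise stabiliser of $Q$ in $\operatorname{Aut}(Y)$. Composing $\gamma$ with an element of $A$ does not change $X'$. So the class has at most $|\Omega|/|A^S|$ profiles.

Relabel $Y$ as a graph $Y'$ that differs from $X$ in at most $t$ pairs, and let $Z$ be the set of their ends. The pointwise stabiliser of $Z$ in $\operatorname{Aut}(X)$ has index at most $n^{2t}$ and lies in $\operatorname{Aut}(Y')$. The sets $S(Y')$ and $S$ agree outside $Z$. Hence $|\operatorname{Aut}(Y)^S|\ge|\operatorname{Aut}(X)^S|/n^{2t}$. Fixing $Q$ costs a further factor of at most $n^t$, so
$$|A^S|\ge|\operatorname{Aut}(X)^S|/n^{3t}.\tag{7}$$

**Step 2: a chain of stabilisers.** We fix vertices along a connected subgraph, as is usual for graphs of bounded degree (Luks, 1982), but record only the action on the hubs.

Process the edges $xy$ of $T$ outwards from the root, with $x$ nearer the root. Build a list $v_1,\dots,v_L$ of distinct vertices of $V\setminus W$, each with a **predecessor** $x_j$, as follows.

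- If $x=\infty$, or the chosen path from $x$ to $y$ passes through a connector, append $y$ with predecessor $x$.
- Otherwise the path lies in $R$. Append its vertices in order, skipping those already listed. The predecessor of each is the previous vertex of the path.

Every predecessor other than $\infty$ occurs earlier in the list, and the list contains $S$. Let $\Gamma_j$ be the group induced on $S$ by the pointwise stabiliser of $v_1,\dots,v_j$ in $\Gamma$. Then
$$\Gamma^S=\Gamma_0\ge\Gamma_1\ge\dots\ge\Gamma_L=1.$$
Although $L$ may be much larger than $u$, Theorem 2.6 shows that at most $2u$ of these inclusions are strict.

**Step 3: counting cosets.** Fix a coset $\omega_0\Gamma_{j-1}$, and extend $\omega_0$ to $\gamma_0\in\Gamma$. Each $\omega$ in this coset has an extension $\tilde\omega\in\Gamma$ that agrees with $\gamma_0$ on $v_1,\dots,v_{j-1}$. The vertex $\tilde\omega(v_j)$ determines $\omega\Gamma_j$. We bound the number of subcosets $\omega\Gamma_j$ with $\omega\in\Omega$.

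- If $x_j=\infty$, there are at most $n$.
- If $x_j\in V\setminus S$, then $\tilde\omega(v_j)$ is an $R$-neighbour of the non-hub $\gamma_0(x_j)$. There are at most $\Delta$ subcosets, and only one if $\Gamma_j=\Gamma_{j-1}$.
- If $x_j\in S$, then $\omega(x_j)$ is constant on the coset, and there are at most $s\deg_Y\omega(x_j)$ subcosets.

The last bound is clear when $x_jv_j\in R$. Otherwise $x_j$ and $v_j$ are hubs adjacent to a connector. All edges meeting this connector lie in $F$. So, for $\omega\in\Omega$, the hubs $\omega(x_j)$ and $\omega(v_j)$ are adjacent to a common small component of $Y$. There are at most $\deg_Y\omega(x_j)$ choices for that component, and each has at most $s$ neighbours.

At each step, pass to a subcoset containing the most elements of $\Omega$. We end at a single $\omega\in\Omega$. Put $\omega(\infty)=\infty$, and let $c(x)$ count the indices $j$ with $x_j=x$. For $x\in S\cup\{\infty\}$, this is at most the number of children of $x$ in $T$. Therefore
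$$|\Omega|\le\Delta^{2u}s^u\prod_{x\in S\cup\{\infty\}}\big(\deg_Y\omega(x)\big)^{c(x)}.$$

A listed vertex with predecessor $x\in S$ is adjacent in $X$ either to $x$ or to a small component adjacent to $x$. So $c(x)\le s\deg_Xx$, and also $c(\infty)\le n$. Proposition 4.2(b) now gives
$$|\Omega|\le(\Delta^2s)^u\,|\operatorname{Aut}(X)^S|\left(\frac{2sBm}{u}\right)^{10u}.$$
Divide by (7) and sum over the classes. ∎

### A.5 Proof of Proposition 4.7

Let $X$ be the leading graph for level $i$. Since $g_i$ is an isomorphism invariant, we may relabel $Y$ so that it differs from $X$ in at most $t$ pairs.

Discard the $i$-pieces of $Y$ that meet $Q$ or an end of one of these pairs. There are at most $3t$ of them, and each lowers the diversity by at most $1$. Discard the isolated vertices as well. If the remaining twin classes have sizes $M_\tau\ge1$, then
$$g_i(Y)\le\sum_\tau\log(M_\tau+1)+3t+\log(n+1).\tag{8}$$
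Each remaining piece meets the same edges in $X$ as in $Y$, and its boundary vertices have degree at least $2^i-t\ge2\Delta$ in $X$. So these pieces are small components of $X$, and different classes have different types.

We choose a removable family at random. Let the $\xi_\tau$ be independent and uniform in $[0,1)$, and select $a_\tau=\lfloor M_\tau/4+\xi_\tau\rfloor$ pieces from class $\tau$. Then $a_\tau$ has mean $M_\tau/4$ and variance at most $1/4$. Moreover, $a_\tau\ge M_\tau/4$ with probability at least $1/4$.

For a boundary vertex $v$, let $e_\tau(v)\le s$ be the number of edges from $v$ to one piece of class $\tau$. The number $\sum_\tau a_\tau e_\tau(v)$ of selected edges at $v$ has mean at most $(\deg_Xv)/4$ and variance at most $s(\deg_Xv)/4$. Call $v$ **bad** if more than half of its edges are selected. By Chebyshev's inequality, this has probability at most $4s/\deg_Xv\le8s/2^i$.

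Reset $a_\tau$ to zero whenever the class $\tau$ has a bad boundary vertex. Each class has at most $s$ boundary vertices, so this happens with probability at most $8s^2/2^i\le1/8$. Every boundary vertex now keeps at least half of its edges, so the selected family is removable.

With probability at least $1/8$, a given class still has $a_\tau\ge M_\tau/4$. In that event $a_\tau\ge1$ and $(a_\tau+1)^3\ge M_\tau+1$. Hence some outcome satisfies
$$\sum_\tau\log(a_\tau+1)\ge\frac1{24}\sum_\tau\log(M_\tau+1).$$

Remove the connectors from this family, which lowers the left side by at most $u$. Lemmas 4.5 and 4.6, together with (8), give
$$g_i(Y)=O\Big(t\log n+ui+u\log\frac{Bm}{u}\Big),$$
where the last term is $0$ if $u=0$.

In a suitable relabelling of $G_0$, every hub of $X$ has degree at least $\Delta-t\ge2^{i-3}$. So $u\le\sigma_i$. Since $m\le4^i\sigma_i$, we also have
$$u\log\frac mu\le2iu+u\log\frac{\sigma_i}{u}\le(2i+1)\sigma_i.$$
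The proposition follows. ∎

### A.6 Proof of Proposition 4.8

Let $Y\in\operatorname{supp}\mu$. Say that $w\in V$ has **level** $i$ if $2^i\le\deg w^+<2^{i+1}$. Only levels with $2^i\le n$ occur. We split $\sum_wr(w)^{1/8}$ into three parts.

**Low levels.** If $2^i<2^{12}t$, then $r(w)<2^{13}t$. These vertices contribute $O(tn)$.

**Higher levels, where $K_w$ is not an $i$-piece.** At most $2m/2^i$ such vertices have $\deg w\ge2^i$. For the others, $K_w$ is a component of $Y-\{v:\deg v\ge2^i\}$ with $e(K_w)>2^{i/4}$. There are at most $m/2^{i/4}$ such components. The total contribution is at most
$$\sum_{i\ge1}\Big(\frac{2m}{2^i}+\frac m{2^{i/4}}\Big)2^{(i+1)/8}=O(m).$$

**Higher levels, where $K_w$ is an $i$-piece.** Let $\tau$ be the twin class of $K_w$ among the $i$-pieces. Each member of $\tau$ equals $K_{w'}$, where $w'$ is its last vertex, and has the same boundary as $K_w$. So $w'^+=w^+$, and $M(w)=|\tau|<2^{i+1}$. The class therefore contributes at most
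$$2^{(i+1)/8}|\tau|^{7/8}=O\Big(\frac{2^i}{i}\log(|\tau|+1)\Big).$$
To check this estimate, use $\log(|\tau|+1)\ge i/2$ when $|\tau|\ge2^{i/2}$, and $2^{9i/16}=O(2^i/i)$ otherwise.

By Proposition 4.7, the third part is thus
$$O\Big(\sum_{1\le i\le\log n}\frac{2^i}{i}\big(\sigma_i(i+\log B)+t\log n\big)\Big)=O\big(m(1+\log B)+tn\big).$$
Here we used (1) and $\sum_{1\le i\le\log n}2^i/i=O(n/\log n)$.

Add the three parts, divide by $m\ge n$, and maximise over $Y$. This gives $B=O(t+\log B)$, and hence $B=O(t)$. ∎
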